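# Minimax Variable Screening via Density Weighted Variance without Tail Conditions on the Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The density weighted variance (DWV) of a response $Y$ given a covariate $X$ with density $f$ is $E[\{E(Y|X)-EY\}^2f(X)]$. We ask how small a DWV can be detected when $f$ is smooth but has arbitrary support and tails, and whether $f$ is the right weight. We assume that $f$ is a bounded $\beta$-Hölder density on $\mathbb R^d$, that the regression function is bounded and $s$-Hölder, and that $Y$ is conditionally sub-Gaussian. For every weight $f^a$ with $a>0$, we find the minimax thresholds for testing and screening up to constants. At a fixed small error probability the threshold is
$$n^{-\min\{4s/(4s+d),\ a\kappa\}},\qquad \kappa=\frac{\beta(3\beta+2d)}{(\beta+d)(2\beta+d)}.$$
For DWV with a Lipschitz density on the line, the rate stops improving at $n^{-5/6}$. DWV has the classical rate for every $s$ if and only if $\beta/d\ge(1+\sqrt5)/2$. Knowing $f$ improves the second exponent. The usual kernel statistic, with a deterministic bandwidth in the usual range, is suboptimal whenever $\beta<2s$. A capped version attains the screening threshold for $\log n\le p\le e^{cn}$ covariates.

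**Keywords:** Density weighted variance; Variable screening; Minimax testing; Unknown design

## 1. Introduction

Marginal screening reduces an ultra-high dimensional regression by ranking the covariates one at a time. Its reach depends on the weakest marginal signal that can be separated from noise.

Fan and Lv [1] ranked covariates by correlation. Model-free criteria were proposed by Li et al. [2], Shao and Zhang [3] and, recently, Chatterjee et al. [4]. Zhou and Chen [5] proposed DWV, estimated by the kernel U-statistic of Zheng [6], and stated sure screening for signals polynomially larger than $n^{-1/2}$. The weight $f$ enters their criterion because it cancels a random denominator. They bound the density and its derivative, and place no condition on its support or tails.

The classical threshold for testing a squared signal of smoothness $s$ is $n^{-4s/(4s+d)}$ [7]. Its regression versions [8–10] use a design that is known, or is well spread over a bounded set. Unrestricted tails change the rates of density estimation [11] and of testing against a known density [12,13]. In discrete two-sample testing, unknown heavy atoms can hide light ones [14–17]. The smoothness of an unknown design also matters in functional estimation [18]. We know of no result giving the regression testing threshold for an unknown smooth design on all of $\mathbb R^d$, which is the setting of [5].

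This paper finds that threshold for every power of the density weight, including its dependence on the number of covariates. The lower bound adapts the heavy and light construction of [14,15] to bumps of different widths. The upper bound limits the influence of crowded regions, in the spirit of [16], and its analysis uses cubes adapted to the density, as in [12,13].

Section 2 introduces the statistic and gives the testing threshold. Section 3 treats screening, and Section 4 the original kernel statistic. The proofs are in the Appendix. We report no simulations.

## 2. DWV Criterion with a General Weight

### Preliminaries and motivation

Let $(x_i,y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Marginal screening has $d=1$, and larger $d$ covers groups of covariates. Put
$$m(x)=E(Y|X=x),\qquad \delta=m-EY,\qquad V^{(a)}=E\{\delta(X)^2f(X)^a\},\quad a>0.$$
DWV is $V^{(1)}$. Every $V^{(a)}$ vanishes exactly when $m(X)$ is almost surely constant.

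Fix $\Lambda>0$ and $\sigma\ge2$. For $t>0$, let $\mathcal H(t)$ consist of the functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $\Lambda$, those of top order being Hölder with exponent $t-\lceil t\rceil+1$ and constant $\Lambda$. We assume the following.

**(A.1)** $f\in\mathcal H(\beta)$.

The uniform bounds on $f$ in [5] correspond to $\beta=d=1$. The densities in our lower bounds are infinitely differentiable, so they also meet the differentiability requirement there.

**(A.2)** $m\in\mathcal H(s)$.

**(A.3)** $E\{\exp(Y^2/\sigma^2)\mid X\}\le2$.

This is a conditional, and hence stronger, form of the tail condition on $Y$ in [5].

Constants $c,C$, and those implied by $\asymp$, depend only on $a,s,\beta,d,\Lambda,\sigma$. Throughout, $n$ exceeds such a constant.

The following heuristic, for $\beta=d=a=1$, explains the new exponent. Put mass on $w^{-2}$ distant spikes of height and width $w$, and let $m$ be a constant with a random sign on each. Then $V^{(1)}\asymp w$, and the evidence comes from the roughly $n^2w^2$ pairs that share a spike. Now add about $n$ spikes of width $n^{-1/2}$ carrying no signal. They produce about $n^{3/2}w$ isolated pairs at distance at most $w$, which look like the informative pairs. Detection requires $n^2w^2\gtrsim(n^{3/2}w)^{1/2}$, that is, $w\gtrsim n^{-5/6}$.

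### The capped DWV statistic

A *triple* $(h,\ell,b)$ consists of integer powers of two with $h\le\ell\le1$ and $2\le b\le2n$, such that $\ell=h$ or $b=2$. Dyadic cubes of side $h$ are called *cells*, and those of side $\ell$ are called *boxes*.

Draw $\nu\sim\mathrm{Poisson}(n/2)$ and consider the first $\min(\nu,n)$ observations. In each box keep only the first $b$ of them. Let $\mathcal E$ be the set of ordered pairs of distinct kept observations that share a cell. For $L\ge1$ define
$$T=\sum_{(i,j)\in\mathcal E}(y_i-\bar y)(y_j-\bar y),\qquad N=|\mathcal E|,\qquad Z(L)=\frac{T}{\sqrt{NL}+bL}.\tag{1}$$
Here $\bar y$ is the mean of all $n$ responses.

### The detection threshold

Let $\rho^*(n,L)$ be the infimum of the $v$ for which some test, possibly randomized, separates $V^{(a)}=0$ from $V^{(a)}\ge v$ with both error probabilities at most $e^{-L}$, uniformly under (A.1)–(A.3). Put
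$$\theta=\frac{4s}{4s+d},\qquad \varphi=n^{-\frac{\beta}{\beta+d}},\qquad \varphi_*=\varphi\Big(\frac Ln\Big)^{\frac{\beta}{2\beta+d}},\qquad \varphi_0=\varphi\Big(\frac Ln\Big)^{\frac{\beta}{\beta+d}}.$$

**Theorem 1.** For all $a,s,\beta>0$, $d\ge1$ and $2\le L\le cn$,
$$\rho^*(n,L)\asymp\rho(n,L):=\Big(\frac{\sqrt L}{n}\Big)^{\theta}+\frac Ln+\varphi_*^{\,a}.\tag{2}$$
If the test may depend on $f$, the same holds with $\varphi_0$ in place of $\varphi_*$.

For fixed $L$ we have $\varphi_*\asymp n^{-\kappa}$, with $\kappa$ as in the abstract. The inequality $\kappa\ge1$ is equivalent to $\beta^2-\beta d-d^2\ge0$. This gives the following.

**Corollary.** Fix $L\ge2$.

1. The classical rate $n^{-\theta}$ holds if and only if $a\ge\theta/\kappa$.
2. DWV has the classical rate for every $s$ if and only if $\beta/d\ge(1+\sqrt5)/2$. For known $f$ the condition is $\beta/d\ge1$.
3. For $\beta=d=1$, the DWV threshold is $n^{-\min\{4s/(4s+1),\,5/6\}}$. The least power of $f$ that gives the classical rate for every $s$ is $6/5$.

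The designs responsible for the last term of (2) spread over regions whose diameter grows polynomially in $n$. That term is the cost of leaving the tails unrestricted.

## 3. Capped DWV-SIS

Consider covariates $X_1,\dots,X_p$ such that each $(X_k,Y)$ satisfies (A.1)–(A.3). Their joint dependence is arbitrary. The active set is $\mathcal A=\{k:V_k^{(a)}>0\}$.

Let $\hat Z_k$ be the maximum of $Z(5\log p)$, computed from $X_k$, over all triples with $h\ge n^{-3}$. There are $O(\log^2n)$ such triples. We rank the covariates by $\hat Z_k$. This ranking uses none of $a,s,\beta,\Lambda,\sigma$.

**Theorem 2.** Let $\log n\le p\le e^{cn}$.

(a) There is a constant $C_1$ such that, if $V_k^{(a)}\ge C\rho(n,\log p)$ for all $k\in\mathcal A$, then
$$P\big(\{k:\hat Z_k>C_1\}=\mathcal A\big)\ge1-1/p.$$

(b) For every procedure that selects at most $\sqrt p$ covariates, there is a model with a single active covariate $k$ such that $V_k^{(a)}\ge c\rho(n,\log p)$ and $k$ is selected with probability at most $2p^{-1/8}$.

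Thus one ranking is rate optimal for all powers and all smoothness levels. For DWV with $\beta=d=1$, the screening threshold is
$$\Big(\frac{\sqrt{\log p}}{n}\Big)^{4s/(4s+1)}+\frac{\log p}{n}+\frac{(\log p)^{1/3}}{n^{5/6}}.$$

## 4. The Uncapped DWV Statistic

The statistic of [5,6] is
$$\hat V=\frac1{n(n-1)}\sum_{i\ne j}K_h(x_i-x_j)(y_i-\bar y)(y_j-\bar y),\qquad K_h=h^{-d}K(\cdot/h).$$

**(C.1)** $K$ is bounded, symmetric and integrable, with $\int K=1$. The bandwidth is deterministic, $h\to0$ and $nh^d\to\infty$.

**Theorem 3.** Fix such a $K$, and let $0<v_n=o(n^{-2\beta/(2\beta+d)})$. There are two sequences of models satisfying (A.1)–(A.3), with the same design densities, one with $V^{(1)}=0$ and one with $V^{(1)}\ge v_n$, that have the following property. For every bandwidth sequence in (C.1), $nh^{d/2}\hat V$ has the same nondegenerate normal limit under both.

If $\beta<2s$, then $2\beta/(2\beta+d)<\min(\theta,\kappa)$, so no bandwidth in (C.1) makes $\hat V$ rate optimal. For $\beta=d=1$ and $s>5/4$, the DWV thresholds at a fixed error probability compare as follows.

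| Procedure | Threshold |
|---|---|
| Thresholding $\hat V$ under (C.1) | no better than $n^{-2/3}$ |
| Best test, $f$ unknown | $n^{-5/6}$ |
| Best test, $f$ known | $n^{-4s/(4s+1)}$ |

## Appendix

### A. Noise in the capped statistic

For a cell $I$, let $n_I$ be the number of kept observations in $I$, and let $\delta_I=E(Y|X\in I)-EY$. Put $M=\sum_In_I(n_I-1)\delta_I^2$.

**Lemma 1.** For each triple and $L\ge1$, with probability at least $1-e^{-L}$,
$$|T-M|\le M/2+C_1(\sqrt{NL}+bL).$$
In particular, $Z(L)\le C_1$ on this event if $V^{(a)}=0$. The lemma remains true if only a fixed collection of cells is used.

*Proof.* Condition on $\nu$ and on the cell $I(i)$ of every observation. Put $v_i=\delta_{I(i)}$. The variables $\xi_i=y_i-EY-v_i$ are independent, centered and uniformly sub-Gaussian. The adjacency matrix $\Gamma$ of $\mathcal E$ has zero diagonal and satisfies
$$\|\Gamma\|_F^2=N\le bn,\quad \|\Gamma\|\le b,\quad v^T\Gamma v=M,$$
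$$|\Gamma v|^2\le bM,\quad |\Gamma\mathbf 1|^2\le bN,\quad |\mathbf 1^T\Gamma v|\le\sqrt{NM}.$$
The Hanson–Wright inequality [19] gives $|\xi^T\Gamma\xi|\le C(\|\Gamma\|_F\sqrt L+\|\Gamma\|L)$ outside an event of probability $e^{-L}/4$. With the same exceptional probability for each, sub-Gaussian tail bounds give
$$|v^T\Gamma\xi|\le C\sqrt{bML},\qquad |\mathbf 1^T\Gamma\xi|\le C\sqrt{bNL},\qquad |\bar y-EY|\le C\sqrt{L/n},$$
the last one unconditionally. Expanding the quadratic form $T$ at the vector $v+\xi-(\bar y-EY)\mathbf 1$ yields
$$|T-M|\le C(\sqrt{bML}+\sqrt{NL}+bL).$$
Finally, $C\sqrt{bML}\le M/2+C'bL$. ∎

### B. Density levels

Fix $L$, and write $u=\sqrt L/n$ and $\gamma=d/(2\beta)$. Let $\lfloor x\rfloor_2$ be the largest integer power of two not exceeding $x$. For each level $j\ge0$ define
$$F=2^{-j\beta},\qquad F^+=\max(F,\varphi),\qquad U=\frac{u\sqrt{F^+}}{F},\qquad z=U^{2/(4s+d)},$$
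$$R_j=\Big\lfloor\min\big\{2^{-j},\max(z,(nF)^{-1/d})\big\}\Big\rfloor_2,\qquad \ell_0=\big\lfloor(nF^+)^{-1/d}\big\rfloor_2.$$
We write $F_j$ when the level needs to be shown. Note that $z^{2s}=Uz^{-d/2}=U^\theta$, $R_j\asymp R_{j+1}$ and $\ell_0^\beta\le\varphi$. Let $g=\delta f$, and let $\Pi_h$ denote averaging over cells of side $h$.

**Lemma 2.** There are a constant $A$, a dyadic constant $\varepsilon<1$, and sets $\Omega_j$, $j\ge1$, that cover $\{f>0\}$. Each $\Omega_j$ is a union of dyadic cubes of side $R_j$, and the following hold.

(i) On each of these cubes, $F\le\sup f\le CF$. Also $|\Omega_j|\le1/F$.

(ii) On every dyadic cube of side $\ell_0$ that meets $\Omega_j$, $f\le CF^+$.

(iii) If $Q\subset\Omega_j$ is a dyadic cube of side $r\le R_j$ and $\sup_Q|\delta|\ge Ar^s$, then
$$\int_Q(\Pi_{\varepsilon r}g)^2\ge c\,|Q|\,\sup_Q\delta^2\,\sup_Qf^2.$$

*Proof.* Let $Q,Q'$ be intersecting cubes with sides comparable to $r$. Taylor approximation and equivalence of norms on polynomials of bounded degree give
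$$\sup_Qf\le C\Big(|Q'|^{-1}\int_{Q'}f+r^\beta\Big).\tag{3}$$

Take $A>\Lambda$ large. If $f(x)>0$, let $j(x)$ be the least $j$ such that $\sup f\ge AF_j$ on the dyadic cube of side $R_j$ containing $x$. Then $1\le j(x)<\infty$. Let $\Omega_j$ be the union of the dyadic cubes of side $R_j$ that contain a point with $j(x)=j$.

(i) Minimality of $j(x)$ and (3) give $f\le CF$ on such a cube. Since $R_j^\beta\le F$ and $A$ is large, (3) with $Q'=Q$ shows that the average of $f$ on the cube is at least $F$. Hence $|\Omega_j|\le1/F$.

(ii) If $\ell_0\le R_j$, use (i). Otherwise $F<\varphi$, and the cube contains a point with $j(x)=j$. Let $i<j$ be the last level with $F_i\ge\varphi$. Then $R_i\asymp\ell_0$, and $f<AF_i\le C\varphi$ on the cube of side $R_i$ containing $x$. Apply (3).

(iii) In this paragraph the constants do not depend on $A$, and $\|\cdot\|$ is the supremum norm on $Q$. Let $P_1,P_2$ be the Taylor polynomials of $\delta,f$ at the center of $Q$. Then
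$$\|\delta-P_1\|\le Cr^s,\qquad \|f-P_2\|\le Cr^\beta,\qquad \|P_1\|\ge Ar^s/2.$$
On the cube of side $R_j$ containing $Q$, we have $\sup|P_2|\ge AR_j^\beta/2$. Since $\deg P_2<\beta$, it follows that $\|P_2\|\ge cAr^\beta$. Hence
$$\|\Pi_{\varepsilon r}g-P_1P_2\|\le C(A^{-1}+\varepsilon)\|P_1\|\|P_2\|.$$
By compactness and scaling, $\int_Q(P_1P_2)^2\ge c|Q|\|P_1\|^2\|P_2\|^2$. Taking $A$ large and $\varepsilon$ small proves the claim. ∎

For dyadic $r\le R_j$ put
$$G_j(r)=F^{-1}\int_{\Omega_j}(\Pi_{\varepsilon r}g)^2,\qquad D_j(r)=Ur^{-d/2}+L/n.$$
With $(j,r)$ we associate the triple in which $h=\varepsilon r$, $\ell=\max(h,\ell_0)$, and $b$ is the least power of two with $b\ge\max(2,nF^+\ell^d)$. This triple does not depend on $f$ or $m$.

**Lemma 3.** Let $L\le L'\le n/6$. If $G_j(r)\ge C_2(L'/L)D_j(r)$ for a large enough constant $C_2$, then the associated statistic satisfies $Z(L')>C_1$ with probability at least $1-3e^{-L'}$.

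*Proof.* Since $G_j(r)\le C$, we may assume $D:=D_j(r)\le1$. Extend the sample to an infinite one. Its first $\nu$ design points form a Poisson process, and $P(\nu>n)\le e^{-n/6}$. We bound $N$ and $M$ for this process, in which the boxes are independent. Write $\lambda_B=nP(X\in B)/2$.

*Step 1: the number of pairs.* If $\ell=h$, then $N\le bn\le Cn^2F^+h^d$ on $\{\nu\le n\}$.

If $\ell>h$, then $b=2$, and $N/2$ counts the boxes whose first two points share a cell. Here $\ell^\beta\le F^+\le1/(n\ell^d)$. By (3), a box $B$ is counted with probability at most
$$\min(1,\lambda_B^2)\frac{h^d\sup_Bf}{P(X\in B)}\le C\Big(\frac h\ell\Big)^d\min(1,\lambda_B^2)\Big(1+\frac1{\lambda_B}\Big)\le C\Big(\frac h\ell\Big)^d\lambda_B.$$
These probabilities sum to at most $Cn^2F^+h^d$. By Chernoff's inequality, outside an event of probability $e^{-L'}/2$,
$$N\le C(n^2F^+h^d+L').\tag{4}$$

*Step 2: the signal.* Put
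$$M_0=4\sum_{I\subset\Omega_j}\lambda_I^2\delta_I^2=n^2h^dF\,G_j(r).$$
We claim that
$$Ee^{-M/b}\le e^{-cM_0/b}.\tag{5}$$
It suffices to prove the corresponding bound for the contribution $M_B$ of one box meeting $\Omega_j$. By Lemma 2, such a box has $\lambda_B\le Cb$.

If $\ell>h$, then $\lambda_B\le C$ and $0\le M_B\le C$. Moreover
$$EM_B=2P\{\mathrm{Poisson}(\lambda_B)\ge2\}\sum_{I\subset B}(\lambda_I/\lambda_B)^2\delta_I^2\ge c\sum_{I\subset B}\lambda_I^2\delta_I^2.$$
The bound follows from $Ee^{-M_B/2}\le1-cEM_B$.

If $\ell=h$, the box is a single cell $I$. When $\lambda_I<8$, we have $n_I\ge2$ with probability at least $c\lambda_I^2$, so $Ee^{-M_B/b}\le1-c\lambda_I^2\delta_I^2/b$.

When $\lambda_I\ge8$, we have $n_I(n_I-1)\ge c\lambda_I^2$ outside an event of probability $e^{-\lambda_I/8}$. Take $x=c'\lambda_I^2\delta_I^2/b$, with $c'\le c$ so small that $x\le\lambda_I/8$. With $q=e^{-\max(1,x)}$,
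$$Ee^{-M_B/b}\le q+(1-q)e^{-x}\le e^{-x/4}.$$
This proves (5).

*Step 3: comparison.* We claim that
$$n^2h^dFD\ge c\big(\sqrt{n^2F^+h^dL}+bL\big).\tag{6}$$
The square root term follows from $D\ge Ur^{-d/2}$. For the term $bL$ there are two cases.

- If $nF^+h^d\ge1$, then $F^+=F$, because $h^\beta\le F$. Thus $b\le CnFh^d$, and we use $D\ge L/n$.
- Otherwise $b=2$, and we use $D\ge D^2\ge cL/(n^2Fh^d)$.

By (6) and the hypothesis,
$$M_0\ge cC_2\big(\sqrt{n^2F^+h^dL'}+bL'\big).$$
For large $C_2$, (5) and Markov's inequality give $M\ge cM_0$ outside an event of probability $e^{-L'}/2$. Together with (4) and Lemma 1, this yields $Z(L')>C_1$. ∎

### C. Upper bounds in Theorems 1 and 2

Write $\rho=\rho(n,L)$. Let $j_*$ be the last level with $F\ge\varphi_*$. For $1\le j\le j_*$ put
$$t_j=\min(j,\,j_*+1-j),\qquad r_0=\min(R_j,\lfloor z\rfloor_2).$$
At level $j$ we use the scale $r=R_j$ with $L'=L+t_j+3$. We also use each scale $r=2^ir_0<R_j$, $i\ge0$, with $L'=L+t_j+i+3$. The test rejects if any associated $Z(L')$ exceeds $C_1$.

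At these levels $2^{-j}\ge n^{-2}$ and $z\ge n^{-2}$. Hence $t_j+i=O(\log n)$, every $L'$ is at most $n/6$, and every $h$ is at least $n^{-3}$. By Lemma 1, the type I error is at most $\sum e^{-L'}\le e^{-L}$.

By Lemma 3, it remains to prove the following deterministic statement:
$$\text{if }G_j(r)<C_2(L'/L)D_j(r)\text{ for every pair }(j,r)\text{ used, then }V^{(a)}\le C\rho.\tag{7}$$

*Two bounds on the levels.* For $\varphi_*\le F\le1$,
$$F^aU^\theta\le\rho F^{\gamma\theta},\qquad F^{a-\gamma}U\le\rho(\varphi_*/F)^{(1-\theta)/4}.\tag{8}$$
Since $U$ is the maximum of two monomials in $F$, it suffices to check the endpoints. At $F=\varphi_*$ we have $U=\varphi_*^\gamma$. At $F=1$ we have $U=u$, and $u\le n^{-1/2}\le\varphi_*^{1/4}$. Summing (8) gives
$$\sum_{j\le j_*}(1+t_j)F^a\big(U^\theta+UF^{-\gamma}+L/n\big)\le C\rho.\tag{9}$$

Now $V^{(a)}\le\sum_j\int_{\Omega_j}\delta^2f^{1+a}$. The levels $j>j_*$ contribute at most $C\sum_{j>j_*}F_j^a\le C\varphi_*^a$. For $j\le j_*$ we divide $\Omega_j$ according to the size of $|\delta|$.

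*Small values.* The points with $|\delta|<Ar_0^s$ contribute at most $CF^aU^\theta$, which is covered by (9).

*Large values.* By Lemma 2(i) and (iii), the points with $|\delta|\ge AR_j^s$ contribute at most $CF^aG_j(R_j)$. Since $R_j\ge\min(2^{-j},z)/2$, we have $D_j(R_j)\le C(U^\theta+UF^{-\gamma}+L/n)$. This is also covered by (9).

*Intermediate values.* These occur only if $r_0<R_j$. In that case
$$z<R_j\le\bar R:=\min\{F^{1/\beta},(nF)^{-1/d}\}.$$
For $r=2^ir_0<R_j$ we then have $Ur^{-d/2}\ge\sqrt{L/n}$, so $D_j(r)\le2Ur^{-d/2}$.

Let $S$ be the part of $\Omega_j$ where $Ar^s\le|\delta|<A(2r)^s$. Lemma 2 gives $\int_Sg^2\le CF\,G_j(r)$ and $\int_S\delta^2\le Cr^{2s}/F$. Put $\omega=\min\{1,(1+a)/2\}$. By Hölder's inequality,
$$\int_S\delta^2f^{1+a}\le CF^{1+a-2\omega}\Big(\int_Sg^2\Big)^{\omega}\Big(\int_S\delta^2\Big)^{1-\omega}\le C(1+t_j+i)\,W(F,r),$$
where
$$W(F,r)=F^a(Ur^{-d/2})^\omega r^{2s(1-\omega)}=F^aU^\theta(r/z)^{(2s+d/2)(\theta-\omega)}.$$
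If $\omega>\theta$, the terms decay geometrically in $i$, and (9) applies.

Suppose instead that $\omega\le\theta$. Then $a<\omega<1$, $4s>d$, and $W(F,r)\le W(F,\bar R)$. For $\varphi_*\le F\le\varphi$,
$$W(F,\bar R)=F^a(\varphi_*/F)^{(1+\gamma)\omega}F^{2s(1-\omega)/\beta}\le n^{-c}\rho.$$
For $F\ge\varphi$, the condition $z\le\bar R$ confines $F$ to an interval $[\varphi,F^\circ]$, where $F^\circ$ solves $z=(nF)^{-1/d}$. Solving gives $F^\circ\le n^{d/(4s)-1}$. On this interval $W(F,\bar R)$ is a monomial in $F$. We have just bounded it at $\varphi$. At $F^\circ$ it equals $F^aU^\theta$, which is at most $n^{-c}\rho$ by (8).

So in this case the intermediate values contribute at most $Cn^{-c}\rho\log^3n$ in total. This proves (7).

*Known $f$.* Replace $F^+$ by $F$ and $\varphi_*$ by $\varphi_0$, and take $R_j=\lfloor\min(2^{-j},z)\rfloor_2$. Parts (i) and (iii) of Lemma 2 are unchanged, and the sets $\Omega_j$ are now known. Use only the cells in $\Omega_j$, with $\ell=h$ and $b$ the least power of two with $b\ge\max(2,nFh^d)$.

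If $nFh^d\ge1$, then $N\le bn\le Cn^2Fh^d$. Otherwise $b=2$ and $EN\le\sum\lambda_I^2\le Cn^2Fh^d$. Thus (4) holds, and the rest of Lemma 3 is unchanged. The bounds (8) still hold, because $U=\varphi_0^\gamma$ at $F=\varphi_0$. There are no intermediate values, so (7) follows as before.

*Theorem 2(a).* Take $L=5\log p$. By (7), every active covariate has a pair $(j,r)$ with $G_j(r)\ge C_2D_j(r)$, and its triple enters $\hat Z_k$. Apply Lemma 3 with $L'=L$ to these triples. Apply Lemma 1 to all triples of the inactive covariates. The total failure probability is at most $Cp^{-4}\log^2n\le1/p$. ∎

### D. Lower bounds in Theorems 1 and 2

*Reduction.* Take $f$ even and $m$ odd, with $|m|\le1$. Let $X'$ have density $f(1+m)$, let $Y$ be an independent fair sign, and put $X=YX'$. Then $X$ has density $f$, $E(Y|X)=m(X)$, $EY=0$, and (A.3) holds.

We construct priors on pairs $(\tilde f,m)$, where $\tilde f$ need not integrate to one. Outside an event of probability $e^{-c'n}$, they will satisfy $\int\tilde f\ge1$, and the pair $f=\tilde f/\int\tilde f$, $m$ will satisfy (A.1)–(A.2) with $V^{(a)}$ at least the desired size.

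Let $Q_1$ be the mixture law of a Poisson process with intensity $2n\tilde f(1+m)$. Let $Q_0$ be the same law with $m$ replaced by zero. Except with exponentially small probability the process has at least $n$ points, and $n$ of them chosen at random produce a regression sample as above. For $L\le cn$, a test with errors at most $e^{-L}$ therefore gives a test of $Q_0$ against $Q_1$ with errors at most $2e^{-L}$.

We shall arrange that
$$E_{Q_0}(dQ_1/dQ_0)^2\le e^{L/4}.\tag{10}$$
The Cauchy–Schwarz inequality would then force $1-2e^{-L}\le\sqrt2e^{-3L/8}$, which is false for $L\ge2$. This gives the lower bounds in Theorem 1.

For Theorem 2(b), take $L=\log p$. Use $p$ independent processes and common signs $y_i$. Let $\mathbb Q_0=Q_0^{\otimes p}$, and let $\mathbb Q_k$ have $Q_1$ in position $k$. If $\hat{\mathcal A}$ is the selected set, (10) gives
$$\frac1p\sum_k\mathbb Q_k(k\in\hat{\mathcal A})\le p^{1/8}\Big\{\frac1p\sum_k\mathbb Q_0(k\in\hat{\mathcal A})\Big\}^{1/2}\le p^{-1/8}.$$
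The exceptional events have total probability at most $pe^{-c''n}$. This proves (b) when $p\le e^{cn}$ with $c$ small.

It remains to construct a prior for each term of (2), and one for $\varphi_0^a$. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. A *spike* of width $w\le1$ at $x_0$ is the function $c_1w^\beta\chi((x-x_0)/w)$. Its mass is $c_2w^{\beta+d}$. Choose $c_1$ so that any sum of spikes with disjoint supports has Hölder norm at most $\Lambda/2$. The points $\zeta_j=10je_1$, $j\ge1$, are called *sites*.

*Priors with fixed $f$.* Let $m=\tau\sum_{j\le J}\epsilon_jm_j$ with independent fair signs $\epsilon_j$. Suppose that the $m_j$ are odd, have disjoint supports, and satisfy $\int m_j^2f\asymp1/J$. The left side of (10) is
$$\prod_j\cosh\Big(2n\tau^2\int m_j^2f\Big)\le\exp\{C\min(n\tau^2,\,n^2\tau^4/J)\}.$$
Let $f_0\in\mathcal H(\beta)$ be a smooth, even, compactly supported density that is a positive constant on $[1,2]^d$. Each of the following choices satisfies (10) for small $c$.

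- Take $f=f_0$ and $J=k^d$ bumps of width $\asymp1/k$ in $[1,2]^d$, extended oddly. With $k=\lceil u^{-2/(4s+d)}\rceil$ and $\tau=ck^{-s}$, we get $V^{(a)}\asymp u^\theta$. This is Ingster's construction [7].
- Take $f=f_0$, $J=1$ and $\tau^2=cL/n$. Then $V^{(a)}\asymp L/n$.
- Let $f$ consist of equal spikes at $\pm\zeta_j$, $j\le J=\lceil n^2/L\rceil$, with the width chosen to give total mass one. Take $m_j=\chi(\cdot-\zeta_j)-\chi(\cdot+\zeta_j)$ and $\tau=c$. Then $V^{(a)}\asymp\varphi_0^a$.

This settles the case of known $f$, and the first two terms of (2).

*The prior with unknown $f$.* Put
$$w_1=n^{-1/(\beta+d)},\qquad w=\frac{w_1}4\Big(\frac Ln\Big)^{1/(2\beta+d)},\qquad q=\Big(\frac w{w_1}\Big)^{\beta+d},\qquad J=\Big\lceil\frac1{c_2w^{\beta+d}}\Big\rceil.$$
Then $q\le1/4$ and $Jq\asymp n$. Treat the sites $j\le J$ independently.

- With probability $q$, the site is a *decoy*. It carries a spike of width $w_1$ at $\zeta_j$, and $m=0$ there.
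- Otherwise it is a *signal* site. It carries a spike of width $w$ whose center is uniform in $\zeta_j+[-w_1/2,w_1/2]^d$. There $m=\tau\epsilon_j\chi(\cdot-\zeta_j)$, where $\epsilon_j$ is a fair sign and $\tau$ is a small constant.

Extend the sum of the spikes evenly to obtain $\tilde f$, and extend $m$ oddly. With probability at least $1-e^{-c'n}$ there are at most $2Jq\le J/2$ decoys. On this event $1\le\int\tilde f\le C$, (A.1)–(A.2) hold, and
$$V^{(a)}\ge c\tau^2Jw^{\beta(1+a)+d}\ge c\tau^2\varphi_*^a.$$

To verify (10), fold the points near $-\zeta_j$ onto those near $\zeta_j$, and record the original side of each point as a sign $\eta_i$. The sites are independent. At each site the folded positions have the same law under $Q_0$ and $Q_1$.

Suppose that a site has $n'$ points, and let $\pi$ be the probability that it is a signal site given their positions. Under $Q_0$ the signs are independent and fair. The likelihood ratio of the site is
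$$1+\pi\Big\{\tfrac12\prod_i(1+\tau\eta_i)+\tfrac12\prod_i(1-\tau\eta_i)-1\Big\}.$$
Its variance under $Q_0$ is at most
$$\tau^4E\big[\pi^22^{n'}1\{n'\ge2\}\big]\le\tau^4E\big[\pi\,2^{n'}1\{n'\ge2\}\mid\text{signal}\big].\tag{11}$$

Consider $n'=2$, with positions $x,x'$. The joint density of this configuration and the signal type is at most $C(nw^\beta)^2(w/w_1)^d$, because the random spike must cover $x$. It vanishes unless both points lie in $\zeta_j+[-w_1,w_1]^d$. On that cube the decoy spike is constant, so the joint density of the configuration and the decoy type is at least $cq(nw_1^\beta)^2$. Hence
$$\pi\le C(w/w_1)^\beta\qquad\text{when }n'=2.$$

At a signal site, $n'$ is Poisson with mean $4c_2q$. Using $\pi\le1$ for $n'\ge3$, we bound (11) by
$$C\tau^4\{q^2(w/w_1)^\beta+q^3\}\le C\tau^4q^2(w/w_1)^\beta.$$
The logarithm of the left side of (10) is therefore at most
$$C\tau^4Jq^2(w/w_1)^\beta\le C\tau^4n(w/w_1)^{2\beta+d}\le C\tau^4L.$$
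A small $\tau$ gives (10). ∎

### E. Proof of Theorem 3

Let $f$ be $f_0/2$ plus a symmetric family of spikes of width $w$ and total mass $1/2$. Separate the spikes from each other and from the support of $f_0$ by a distance $\Delta_n\ge10\sqrt d$ such that $\int_{|x|\ge\Delta_n}|K|\le n^{-2}$.

Take $Y\in\{-1,1\}$. In the first model $m=0$. In the second, $m$ is an odd sum of translates of $\pm\tau\chi$, equal to $\pm\tau$ on the spikes and to zero on the support of $f_0$. Then $V^{(1)}\asymp w^\beta$. We can therefore choose $w$ so that $V^{(1)}\ge v_n$ and $nw^{\beta+d/2}\to0$.

In either model write $\hat V=S_2-2\bar yS_1+\bar y^2S_0$. Here $S_2,S_1,S_0$ are the U-statistics whose kernels are $K_h(x-x')$ times $yy'$, $(y+y')/2$ and $1$. By symmetry $EY=ES_1=0$. Also
$$\operatorname{Var}S_1=O(n^{-1}+n^{-2}h^{-d})=O(n^{-1}),\qquad S_0=O_P(1).$$
Hence $\hat V=S_2+O_P(1/n)$.

Pairs at distance at least $\Delta_n$ contribute $O(n^{-2})$ to $S_2$ in expected absolute value. Pairs in the same spike contribute at most
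$$Cw^\beta\min\{1,(w/h)^d\}\le Cw^{\beta+d/2}h^{-d/2}=o(n^{-1}h^{-d/2}).$$

What remains is the U-statistic with kernel $H_n=K_h(x-x')yy'1\{x,x'\in\operatorname{supp}f_0\}$. It is degenerate and has the same law in both models. Let $\tilde H_n$ be the kernel obtained by multiplying two copies of $H_n$ and integrating out one shared argument. Theorem 1 of Hall [20] states that the standardized U-statistic is asymptotically normal if
$$(E\tilde H_n^2+n^{-1}EH_n^4)/(EH_n^2)^2\to0.$$
Here $h^dEH_n^2\to\frac14\int K^2\int f_0^2$, $E\tilde H_n^2=O(h^{-d})$ and $EH_n^4=O(h^{-3d})$. The condition follows from (C.1). Thus, in both models, $nh^{d/2}\hat V$ converges in law to $N(0,\frac12\int K^2\int f_0^2)$. ∎
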